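# Lifelong Learning with Briefly Persistent Environments: A Sharp Threshold at the VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Pentina and Lampert proposed to handle a changing task environment by learning a transfer algorithm, assuming that the expected error of every candidate algorithm stays constant. We ask how quickly the environment may change if learning is to remain possible. We consider binary predictions, a class of candidates of VC dimension $d\ge2$, and $n$ adaptively chosen environments, each supplying $m$ independent transfer problems. We strengthen constant quality in either of two ways: it extends to majority votes of fewer than $2^{d+1}$ candidates, or disagreement rates are dominated by those of a fixed unknown distribution.

In either case there is a sharp threshold. For $m<d$ there is a class on which no learner beats random guessing, whatever $n$ is. For $m\ge d$ every class is learnable, and the minimax excess error for the hardest class is $\frac dm n^{-1/d}+\sqrt{d/(nm)}$ up to logarithmic factors. The same threshold governs the simultaneous evaluation of all candidates. Under the disagreement condition it also governs average regret when quality is not constant at all. The lower bounds hold under the original assumption alone. Whether the upper bounds do remains open.

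## 1 Introduction

Labeled data for a single task are often scarce, and lifelong learning tries to make up for this with experience from earlier tasks. Its classical theory, due to Baxter [1], draws all tasks independently from one environment. Pentina and Lampert [2] allowed the environment to change with the history. Their learner looks for a good *transfer algorithm*, a rule that solves a task with the help of the preceding task's sample. Past and future are linked by a *constant quality assumption*: given the history, the expected error of each candidate is always the same. They proved a PAC-Bayesian bound under this assumption.

For finitely many candidates, martingale concentration gives the familiar i.i.d. guarantee. Infinite classes behave differently. Empirical errors converge uniformly over all such processes only if the Littlestone dimension is finite [3, 4], which excludes even thresholds on a line. This is a limitation of empirical errors, however, and does not say what an arbitrary learner can achieve.

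Related results impose other restrictions. For unrestricted processes, learning is as hard as online learning [5]. Estimation of a constant conditional mean has been studied in smooth Banach spaces [6]. Smoothed analysis recovers VC rates when all distributions have bounded density with respect to one measure [7], and [8, 9] characterize which families of distributions permit online learning. In [10] the number of changes of distribution is limited. Metalearning from very small samples has been analyzed for i.i.d. tasks [11]. Our environments may be mutually singular, they change in every round, and the family they come from is unknown.

In this work we measure the speed of change by the *persistence* $m$, the number of independent transfer problems supplied by each environment. The setting of [2] has $m=1$. One might expect $m$ to have to grow with the desired accuracy. We show that it does not, under either of the two strengthenings of constant quality.

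First, we prove that persistence $m=d$ suffices for every class of VC dimension $d$, for every accuracy. The learner uses half of the data to choose finitely many representatives and the other half to compare them, as in [12]. The new ingredient is a separation lemma: $d$ independent points have a fixed positive chance of distinguishing two entire clusters of candidates. Sample compression by majority votes [13] suggests another route to bounded persistence, but with a size that can be exponential in $d$.

Second, we construct a class of VC dimension $d$ that cannot be learned with $m=d-1$. The construction nests Shamir's secret sharing [14] so that the secret stays hidden for any number of rounds. It also shows that our rate is optimal in $n$, $m$ and $d$ simultaneously, up to logarithmic factors.

Third, we drop constant quality and show that, under the disagreement condition, the same threshold decides whether average regret can vanish.

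## 2 Preliminaries

An *episode* is a pair $(x,y)\in\mathcal X\times\{-1,1\}$. The input $x$ contains everything a transfer algorithm uses for one prediction: a source sample, a target sample, a test point and possibly a random seed. The label $y$ belongs to the test point. A transfer algorithm is thus a map $A:\mathcal X\to\{-1,1\}$. The candidates form a class $\mathcal A$ of VC dimension $d\ge1$.

An *environment* $T$ is a distribution over episodes. We write $\mathrm{er}_T(A)=T(A(x)\ne y)$ for the error and $T(A\ne B)$ for the probability that $A$ and $B$ disagree. A process has a set $\mathcal T$ of admissible environments, unknown to the learner. In round $i=1,\dots,n$ it chooses $T_i\in\mathcal T$, possibly at random and depending on the whole history. The learner then receives a *batch* of $m$ independent episodes from $T_i$. After round $n$ the learner outputs an algorithm, which is tested in the next environment $T_{n+1}\in\mathcal T$.

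We consider three conditions.

- **(Q) Constant quality.** For every $A\in\mathcal A$, the error $\mathrm{er}_T(A)=\mathrm{er}(A)$ is the same for all $T\in\mathcal T$.
- **(V) Constant quality of votes.** The same holds for every majority vote of an odd number $k<2^{d+1}$ of members of $\mathcal A$. The case $k=1$ is (Q).
- **(D) Dominated disagreement.** There are a distribution $T_0$ and $\Lambda\ge1$ such that $T(A\ne B)\le\Lambda\,T_0(A\ne B)$ for all $T\in\mathcal T$ and $A,B\in\mathcal A$.

Condition (Q) is assumption (15) of [2], imposed for every history. Grouping their tasks into disjoint consecutive pairs gives our protocol with $m=1$. In their rotation example the algorithms commute with rotations. So do their votes, and hence (V) holds. It continues to hold if a fixed fraction of the episodes is replaced by arbitrary, adaptively chosen inputs with random labels.

Condition (D) is a marginal transfer condition of the kind used in [15]. It holds with $\Lambda=1$ if all averages $(A+B)/2$ have constant squared error.

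We call a process *regular* if it satisfies (V), in which case we set $\Lambda=1$, or if it satisfies both (Q) and (D).

We use the following standard facts about a class of VC dimension $d$.

- **(F1)** It realizes at most $(k+1)^d$ sign patterns on $k$ inputs (Sauer's lemma).
- **(F2)** For every distribution $\mu$ and $0<\xi\le1$, it has a subset of size at most $e(d+1)(2e/\xi)^d$ such that every member is within $\mu$-disagreement $\xi$ of that subset [16].
- **(F3)** Fix a member $A^*$ and draw $m\ge d$ inputs independently from $\mu$. With probability at least $1-\delta$, every member $A$ that agrees with $A^*$ on them has $\mu(A\ne A^*)\le\frac2m(d\log_2\frac{2em}d+\log_2\frac2\delta)$ [17].
- **(F4)** If $d\ge2$, every learner using $k\ge d$ i.i.d. examples has expected excess error at least $c\sqrt{d/k}$ for some distribution [18].

Throughout, $c,C,C_1$ denote positive absolute constants, and subscripts such as $C_d$ indicate dependence on parameters. We make the customary measurability assumptions on events and selections. They hold for countable classes and, with universal measurability, for Borel parametrized classes on standard Borel spaces.

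## 3 Persistent environments

The learner works in two stages. Let $n\ge2$, $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$.

1. For each sign pattern that $\mathcal A$ realizes on the inputs of the first $n_1$ batches, choose one member with that pattern. Write $\tilde A$ for the representative of the pattern of $A$.
2. Compute the empirical error $\widehat{\mathrm{er}}(\tilde A)$ of each representative on the last $n_2$ batches, and output a minimizer $\hat A$.

This rule needs no knowledge of $d$, $\Lambda$ or $T_0$. The difficulty is to show that representatives have nearly the right error, although the first-stage inputs are chosen adaptively. We begin with what the two kinds of regular process have in common.

**Lemma 1.** *For a regular process there is a distribution $T_0$ with the following property. For every $T\in\mathcal T$ there is a measure $\lambda_T$, bounded above by the input marginal of $T$, such that for all $A,B\in\mathcal A$*

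$$|\mathrm{er}(A)-\mathrm{er}(B)|\le\lambda_T(A\ne B)\le\rho(A,B):=\Lambda\,T_0(A\ne B).\tag{1}$$

*Proof.* Under (Q) and (D), let $\lambda_T$ be the input marginal of $T$.

Now assume (V). The majority of an odd number $k$ of signs is a linear combination of products of odd length. The full product has the nonzero coefficient $(-1)^{(k-1)/2}2^{1-k}\binom{k-1}{(k-1)/2}$. By induction on $k$, the moment $\mathbf E_T[yA_1\cdots A_k]$ is independent of $T$ for every odd $k<2^{d+1}$.

Fix $A_0\in\mathcal A$ and put $u_A=A_0A$. We claim that

$$\mathbf E_T[yA_0u_{A_1}\cdots u_{A_r}]\tag{2}$$

is independent of $T$ for every $r\ge0$. For $r<2^{d+1}$ it is one of the moments just considered, because $A_0^2=1$.

For $r\ge2^{d+1}$, the functions $u_{A_1},\dots,u_{A_r}$ cannot jointly take all $2^r$ sign patterns. Otherwise, indexing $2^{d+1}$ of them by the subsets of a $(d+1)$-element set would give $d+1$ shattered inputs [19]. If $\sigma$ is a missing pattern, then $\prod_j(1+\sigma_ju_{A_j})=0$. This expresses the product of length $r$ through shorter ones, and the claim follows by induction.

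Let $\mathcal G$ be the $\sigma$-algebra generated by all $u_A$. The products in (2) span the indicators of an algebra that generates $\mathcal G$. Hence the signed measure $\nu(G)=\mathbf E_T[yA_0\mathbb I_G]$ on $\mathcal G$ does not depend on $T$.

Let $\lambda_T$ have density $|\mathbf E_T[yA_0\mid\mathcal G]|\le1$ with respect to the input marginal of $T$. On $\mathcal G$ it equals the total variation measure $|\nu|$. Since $\mathrm{er}(A)=\frac12(1-\int u_A\,d\nu)$, any fixed $T_0\in\mathcal T$ satisfies

$$|\mathrm{er}(A)-\mathrm{er}(B)|\le|\nu|(A\ne B)=\lambda_T(A\ne B)=\lambda_{T_0}(A\ne B)\le T_0(A\ne B).\qquad\square$$

The pseudometric $\rho$ is unknown, but it does not change with time. Its small balls are therefore fixed objects to which a union bound applies. We must exclude all members of a ball at once, including those that happen to fit the observed inputs.

**Definition 1.** A set of inputs *separates* $\mathcal B,\mathcal B'\subseteq\mathcal A$ if no member of $\mathcal B$ agrees on all these inputs with a member of $\mathcal B'$.

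**Lemma 2.** *Let $B\in\mathcal B\subseteq\mathcal A$ and $B'\in\mathcal B'\subseteq\mathcal A$, and let $\mu$ be a distribution concentrated on $\{B\ne B'\}$. Suppose $\mu(A\ne B)\le\tau$ for all $A\in\mathcal B$ and $\mu(A\ne B')\le\tau$ for all $A\in\mathcal B'$. Then $d$ independent draws from $\mu$ separate $\mathcal B$ and $\mathcal B'$ with probability at least $\kappa$, where:*

*(i) if $\mathcal B'=\{B'\}$, one can take $\tau=\frac1{(d+1)2^{d+1}}$ and $\kappa=\frac1{2(d+1)}$;*

*(ii) in general, one can take positive $\tau,\kappa\le1$ that depend only on $d$.*

*Proof.* Draw $x_1,\dots,x_s$ independently from $\mu$. Call $J\subseteq[s]$ *flippable for $\mathcal B$* if some member of $\mathcal B$ differs from $B$ at every $x_j$ with $j\in J$. Subsets of flippable sets are flippable.

For each flippable $J$, choose such a member as a function of $(x_j)_{j\in J}$ alone. For $i\notin J$, this member differs from $B$ at $x_i$ with probability at most $\tau$. There are $s2^{s-1}$ pairs $(J,i)$. Hence, except with probability $s2^{s-1}\tau$:

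$(*)$ for every flippable $J$, some member of $\mathcal B$ differs from $B$ on *exactly* the points indexed by $J$.

The same statement holds for $\mathcal B'$ and $B'$.

(i) Take $s=d+1$, so that $(*)$ has probability at least $1/2$. Suppose $(*)$ holds and no $d$ of the points separate $\mathcal B$ from $\{B'\}$. Then every $d$-subset of $[s]$ is flippable, and so is every proper subset. By $(*)$, the class $\mathcal B$ realizes all patterns on the $d+1$ points except possibly that of $B'$. Together with $B'$ it shatters them, which is impossible. So with probability at least $1/2$, one of the $d+1$ subsets of size $d$ separates. The claim follows by symmetry.

(ii) By Ramsey's theorem, choose $s=s(d)$ so that every coloring of the $d$-subsets of $[s]$ with $2^d$ colors has a homogeneous set of size $(d+1)^2+d$. Put $\tau=1/(s2^{s+1})$. With probability at least $1/2$, property $(*)$ holds for both $\mathcal B$ and $\mathcal B'$. Assume this, and suppose that no $d$ of the points separate.

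On each $d$-subset some $A\in\mathcal B$ agrees with some $A'\in\mathcal B'$. List the subset in increasing order, and color it by the vector in $\{0,1\}^d$ that has a one where $A\ne B$. The positions of the ones are flippable for $\mathcal B$. At the zeros we have $A'=A=B\ne B'$, so these positions are flippable for $\mathcal B'$.

Take a homogeneous set, and let its color have $a$ ones. Inside it choose a set $Y$ of $d+1$ elements with $d$ unused elements before, between and after them. Using these unused elements, any subset of $Y$ of size at most $a$ can be completed to a $d$-subset in which it occupies only positions of ones. It is therefore flippable for $\mathcal B$. In the same way, any subset of $Y$ of size at most $d-a$ is flippable for $\mathcal B'$.

Every $J\subseteq Y$ has $|J|\le a$ or $|Y\setminus J|\le d-a$. In either case $(*)$ gives a member of $\mathcal A$ that, on $Y$, differs from $B$ exactly on $J$. Thus $Y$ is shattered, a contradiction. By symmetry we may take $\kappa=1/(2\binom sd)$. $\square$

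Next we pass from $d$ points in the disagreement region to a whole batch.

**Lemma 3.** *Let $m\ge d$ and $0<\epsilon\le d/m$, and let $\lambda$ be a measure bounded above by the input marginal of $T$. Let $B\in\mathcal B$, $B'\in\mathcal B'$, $\tau$ and $\kappa$ be as in either case of Lemma 2, with the hypotheses on $\mu$ replaced by the following:*

- *$\lambda(B\ne B')\ge\epsilon$;*
- *all members of $\mathcal B$ and $\mathcal B'$ are within $\lambda$-disagreement $\tau\epsilon$ of $B$ and $B'$, respectively.*

*Then a batch from $T$ separates $\mathcal B$ and $\mathcal B'$ with probability at least $\frac\kappa2(m\epsilon/d)^d$.*

*Proof.* Let $U=\{B\ne B'\}$ and let $q\le1$ be the density of $\lambda$. Independently mark each input $x$ of the batch with probability $q(x)\mathbb I_U(x)\epsilon/\lambda(U)$. Each input is then marked with overall probability $\epsilon$. Given which inputs are marked, they are independent draws from $\mu=\lambda(\cdot\cap U)/\lambda(U)$, to which Lemma 2 applies.

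The number of marks is distributed as a $\mathrm{Bin}(m,d/m)$ variable whose successes are each retained with probability $m\epsilon/d$. That binomial has median $d$ [20]. So there are at least $d$ marks with probability at least $\frac12(m\epsilon/d)^d$. Apply Lemma 2 to the first $d$ marked inputs. $\square$

These lemmas give the main result of this section. Write $L=\log(e\Lambda nm/\delta)$ for $0<\delta<1$.

**Theorem 1.** *Let $m\ge d$ and $n\ge2$. For every regular process, with probability at least $1-\delta$,*

$$\mathrm{er}(\hat A)-\inf_{A\in\mathcal A}\mathrm{er}(A)\le C\,\frac{dL}m\Big(\frac Ln\Big)^{1/d}+C\sqrt{\frac{dL}{nm}}.\tag{3}$$

*If $n\ge Cd^3L$, the factor $dL/m$ can be replaced by $d/m$.*

*Proof.* Condition on the first stage. By (Q), the loss of a fixed representative on each later episode has conditional mean $\mathrm{er}(\tilde A)$. By (F1) and the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

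$$\max_{\tilde A}|\widehat{\mathrm{er}}(\tilde A)-\mathrm{er}(\tilde A)|\le\sqrt{\frac{\log(4(nm+1)^d/\delta)}{2n_2m}}\le C\sqrt{\frac{dL}{nm}}.\tag{4}$$

Fix $A^*\in\mathcal A$ with $\mathrm{er}(A^*)\le\inf_A\mathrm{er}(A)+1/(nm)$. It remains to bound $\mathrm{er}(\tilde A^*)-\mathrm{er}(A^*)$ with probability at least $1-\delta/2$.

Take $\tau$ from Lemma 2(i) and put $\eta=\tau/(nm)$. By (F2), the class is covered by $\rho$-balls of radius $\eta$ whose set of centers $N\subseteq\mathcal A$ has $\log|N|\le Cd^2L$. Choose $C_1\ge1$ so that

$$K:=C_1d^3L\ge4(d+1)\log(2|N|/\delta).$$

*Case $n_1\ge K$.* Set $\epsilon=\frac dm(K/n_1)^{1/d}$. Then $1/(nm)\le\epsilon\le d/m$, and in particular $\eta\le\tau\epsilon$. Call $B\in N$ *bad* if $\mathrm{er}(B)\ge\mathrm{er}(A^*)+\epsilon$.

By (1), Lemma 3 applies in every admissible environment to the ball around a bad $B$ and the set $\{A^*\}$. Whatever the history, each round therefore separates them with conditional probability at least $K/(4(d+1)n_1)$. The probability that some bad ball is never separated from $A^*$ in the first stage is at most

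$$|N|\exp\big(-K/(4(d+1))\big)\le\delta/2.$$

The representative $\tilde A^*$ agrees with $A^*$ on all first-stage inputs. Outside this event it therefore lies in no bad ball, and (1) gives $\mathrm{er}(\tilde A^*)\le\mathrm{er}(A^*)+\epsilon+\eta$. Finally, $\epsilon\le C\frac dm(L/n)^{1/d}$, because $(d^3)^{1/d}$ is bounded.

*Case $n_1<K$.* Apply (F3) to the first batch. With probability at least $1-\delta/2$,

$$\mathrm{er}(\tilde A^*)-\mathrm{er}(A^*)\le T_1(\tilde A^*\ne A^*)\le CdL/m.$$

Since $1<(K/n_1)^{1/d}\le C(L/n)^{1/d}$, this is bounded by the first term of (3). $\square$

The bound in [2] certifies all hyper-posteriors, that is, all distributions over $\mathcal A$, at once. The second part of Lemma 2 gives such a certificate with no divergence term.

**Theorem 2.** *Let $m\ge d$ and $n\ge C_dL$. For every regular process, with probability at least $1-\delta$, all distributions $\mathcal Q$ over $\mathcal A$ satisfy*

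$$\big|\mathbf E_{A\sim\mathcal Q}\,\mathrm{er}(A)-\mathbf E_{A\sim\mathcal Q}\,\widehat{\mathrm{er}}(\tilde A)\big|\le\frac{C_d}m\Big(\frac Ln\Big)^{1/d}+C\sqrt{\frac{dL}{nm}}.\tag{5}$$

*Proof.* Take $\tau,\kappa$ from Lemma 2(ii), and let $N$ be the centers of a $\rho$-cover of radius $\eta=\tau/(nm)$ as in (F2). Put $K=\frac2\kappa\log(2|N|^2/\delta)$. This is at most $L$ times a constant depending on $d$, so $K\le n_1$ for a suitable $C_d$. Set $\epsilon=\frac dm(K/n_1)^{1/d}$.

By (1), Lemma 3 and a union bound, with probability at least $1-\delta/2$ the first stage separates every two balls whose centers differ in error by at least $\epsilon$. Balls containing $A$ and $\tilde A$ are not separated. Hence $|\mathrm{er}(A)-\mathrm{er}(\tilde A)|\le\epsilon+2\eta$ for all $A$ simultaneously. Combine this with (4) and average over $\mathcal Q$. $\square$

A toy example, based on the standard bisection argument, shows that minimizing the empirical error over all of $\mathcal A$ does not achieve this. Let $\mathcal X=[0,1]\cup\{x_0\}$. The class consists of the thresholds that are positive exactly on an interval $[0,s]$, and one algorithm $A^*$ that is positive only at $x_0$. Its VC dimension is one.

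In round $i$, an episode is $(x_0,+1)$ with probability $\beta\le1/2$. Otherwise it is the midpoint of the current interval of thresholds with a uniformly random label. Afterwards the process keeps the half of the interval that agrees with the majority of these labels. Condition (V) holds, and $A^*$ is better than every threshold by $\beta$.

A surviving threshold, however, makes on average at least $c\sqrt m$ fewer mistakes per round than $A^*$ at the midpoints, and only $\beta m$ more at $x_0$. For $\beta$ a small multiple of $1/\sqrt m$, empirical risk minimization thus has excess error $\beta$ with probability tending to one as $n\to\infty$. The bound (3) tends to zero.

## 4 Rapidly changing environments

We now show that neither the condition $m\ge d$ nor the exponent $1/d$ can be improved. Fix $d\ge2$.

Let $V_0=\mathbb R$, and let $V_r$ be the space of polynomials of degree less than $d$ in one real variable with coefficients in $V_{r-1}$. For $\theta\in V_r$ put $\theta^{(1)}=\theta$, and let $\theta^{(j+1)}\in V_{r-j}$ be the coefficient of degree $d-1$ in $\theta^{(j)}$.

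A *record* of length $j-1$ is a sequence $R=(R_1,\dots,R_{j-1})$. Each $R_i$ is a set of $d-1$ pairs $(a,v)\in\mathbb R\times V_{r-i}$ with distinct abscissae $a$. We say that $\theta$ *satisfies* $R$ if $\theta^{(i)}(a)=v$ for all $i<j$ and $(a,v)\in R_i$. Let $W_R\subseteq V_r$ be the affine space of such $\theta$.

A polynomial of degree less than $d$ is uniquely specified by $d-1$ values and its coefficient of degree $d-1$. Consequently,

$$\theta\mapsto\theta^{(j)}\ \text{ is an affine bijection from }W_R\text{ to }V_{r-j+1}.\tag{6}$$

In particular, $R$ together with $d$ values of $\theta^{(j)}$ at distinct abscissae determines $\theta$.

The input space consists of a dummy point $x_0$ and all tuples $x=(r,R,a,v)$, where $R$ has length $j-1$ for some $1\le j\le r$, $a\in\mathbb R$ and $v\in V_{r-j}$. We call $j$ the *level* of $x$. For $\theta\in V_r$ define

$$A_\theta(r,R,a,v)=+1\quad\text{if }\theta\in W_R\text{ and }\theta^{(j)}(a)=v,$$

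and let $A_\theta=-1$ on all other inputs. Let $\mathcal A_d$ be the class of all $A_\theta$, over all $r\ge1$.

**Lemma 4.** *The class $\mathcal A_d$ has VC dimension $d$.*

*Proof.* By interpolation, $d$ inputs with $r=1$ and distinct abscissae are shattered.

Suppose $d+1$ inputs are shattered. Some $A_\theta$ is positive on all of them, so they have the same $r$. For each of them let $H_x=\{\theta'\in V_r:A_{\theta'}(x)=+1\}$. Since $d+1\ge3$, any two of these sets have at least two common elements, and neither contains the other.

Consider two of the inputs, $x=(r,R,a,v)$ and $x'=(r,R',a',v')$, of levels $j\ge j'$. Suppose $R_i\ne R_i'$ for some $i<j'$. As $\theta$ satisfies both records, $R_i\cup R_i'$ contains at least $d$ distinct abscissae. By (6), $H_x\cap H_{x'}$ is then a single point, a contradiction. So $R'$ is an initial segment of $R$.

Suppose $j'<j$. If $a'$ is an abscissa of $R_{j'}$, then $(a',v')\in R_{j'}$ and $H_x\subseteq H_{x'}$. Otherwise (6) again makes the intersection a single point. Both are impossible.

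Hence all $d+1$ inputs have the same record, and their abscissae are distinct. Being positive on $d$ of them now determines $\theta$, so the remaining input cannot take both signs. $\square$

**Theorem 3.** *Let $d\ge2$ and $n,m\ge1$. Consider any learner for $\mathcal A_d$, possibly randomized and allowed to output any classifier $\hat A$. There is a process satisfying both (V) and (D), with $\Lambda=1$, in which some member of $\mathcal A_d$ has error zero and*

$$\mathbf E\,\mathrm{er}_{T_{n+1}}(\hat A)\ge\begin{cases}\dfrac12&\text{if }m<d,\\[2mm]\dfrac d{8m}\,n^{-1/d}&\text{if }m\ge d.\end{cases}\tag{7}$$

*Proof.* Put $r=n+1$, fix $\beta\in(0,1]$, and draw $\theta$ from a standard Gaussian on $V_r$. For a record $R$ of length $j-1$, let $G_{R,a}$ be the law of $\theta^{(j)}(a)$ when this Gaussian is conditioned on $W_R$. By (6) it is a nondegenerate Gaussian, so it has no atoms.

*The process.* Before round $j$ the process holds a record $R$ of length $j-1$ that $\theta$ satisfies. With probability $1-\beta$ an episode is $(x_0,-1)$. Otherwise, draw $a$ uniformly from $[0,1]$ and $y$ uniformly from $\{-1,1\}$. The input is $(r,R,a,v)$, where

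$$v=\theta^{(j)}(a)\ \text{ if }y=+1,\qquad v\sim G_{R,a}\ \text{ if }y=-1.$$

After the round, $R_j$ is formed from the pairs $(a,v)$ of the first $d-1$ positive episodes. If there are fewer, it is filled up with values of $\theta^{(j)}$ at fresh uniform abscissae.

*The conditions hold.* Fix $\theta$ and any such environment. Since $G_{R,a}$ has no atoms, every fixed member of $\mathcal A_d$ is almost surely negative on negative episodes. The member $A_\theta$ is positive on all positive episodes.

Any other member $A_{\theta'}$ is almost surely negative on positive episodes too. This is clear if $\theta'\notin W_R$. If $\theta'\in W_R$, then $\theta'^{(j)}\ne\theta^{(j)}$ by (6), and these polynomials agree at no more than $d-1$ abscissae.

So $A_\theta=y$ almost surely, and each other member equals $-1$ almost surely. The joint law of $y$ and any finitely many predictions is therefore the same in all these environments. This gives (V), (D) with $\Lambda=1$, and $\mathrm{er}(A_\theta)=0$.

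*The learner cannot predict.* Let $\mathcal E$ be the event that none of the first $n$ batches has $d$ or more positive episodes. Condition on all abscissae and on which episodes are dummy, positive or negative. This information is independent of $\theta$ and determines $\mathcal E$.

On $\mathcal E$, every observed positive value belongs to the final record $R=(R_1,\dots,R_n)$, which consists of fixed linear functions of $\theta$. The negative values were drawn from laws that depend only on initial segments of $R$. Given $R$ and all the data, $\theta$ is therefore distributed as the original Gaussian conditioned on $W_R$.

In round $n+1$, a positive episode thus has $v\sim G_{R,a}$ from the learner's point of view, exactly as a negative one does. Any classifier errs with probability $1/2$ on episodes that are not dummies. Averaging over $\theta$,

$$\mathbf E\,\mathrm{er}_{T_{n+1}}(\hat A)\ge\tfrac\beta2\Pr(\mathcal E).$$

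If $m<d$, then $\mathcal E$ is certain, and we take $\beta=1$. If $m\ge d$, take $\beta=\frac d{em}n^{-1/d}$. Then

$$1-\Pr(\mathcal E)\le n\binom md\Big(\frac\beta2\Big)^d\le n\Big(\frac{em\beta}{2d}\Big)^d=2^{-d}\le\frac14,$$

and $3/(8e)>1/8$ gives (7) on average over $\theta$. Some fixed $\theta$ attains the bound. $\square$

The inputs of this construction contain no training samples. For learners that select from the class, such samples can be added without changing the bound: let each task be the point mass at $(x,y)$, and let the candidates ignore the samples.

The construction also rules out Theorem 2 for $m<d$. All errors are then $0$ or $1/2$, so estimates that are uniformly accurate to less than $1/4$ would identify $A_\theta$.

We can now state the main result. Let $\mathcal R(n,m,d)$ be the supremum, over classes of VC dimension $d$, of the minimax value of $\mathbf E\,\mathrm{er}_{T_{n+1}}(\hat A)-\inf_A\mathrm{er}(A)$. The processes range either over those satisfying (V), or over those satisfying (Q) and (D) with a given $\Lambda$.

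**Theorem 4.** *Let $d\ge2$ and $n\ge2$. If $m<d$, then $\mathcal R(n,m,d)\ge1/2$. If $m\ge d$, then*

$$c\le\frac{\mathcal R(n,m,d)}{\frac dm\,n^{-1/d}+\sqrt{\frac d{nm}}}\le C\log^{3/2}(e\Lambda nm).\tag{8}$$

*Proof.* The upper bound is Theorem 1 with $\delta=1/(nm)$. The lower bounds follow from Theorem 3 and from (F4), since an unchanging environment satisfies all three conditions. $\square$

The rate has two terms. The second is the ordinary cost of learning from $nm$ i.i.d. episodes. The first is the cost of change: the learner must wait for a batch that contains $d$ informative episodes.

If $m\ge d$ is fixed and $n\to\infty$, the error vanishes. Reaching an accuracy $\epsilon$ well below $d/m$, however, can take $(cd/(m\epsilon))^d$ environments. The cost of change disappears, up to logarithms, once $m$ is of order $d\,n^{1-2/d}$. By (F4), a class of infinite VC dimension is not learnable for any $m$. Thus a class is learnable from regular processes with some finite persistence if and only if its VC dimension is finite.

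## 5 Changing quality

Without constant quality, an algorithm that was good in the past need not be good in the next environment. We can still ask for good performance on average. Before round $i$ the learner chooses a hyper-posterior $\mathcal Q_i$, and its regret against $A^*\in\mathcal A$ is

$$\mathrm{Reg}_n(A^*)=\frac1n\sum_{i=1}^n\mathbf E\big[\mathbf E_{A\sim\mathcal Q_i}\mathrm{er}_{T_i}(A)-\mathrm{er}_{T_i}(A^*)\big].$$

**Theorem 5.** *Let $d\ge2$ and assume only (D), with $\Lambda$ known and $T_0$ unknown. If $m\ge d$, then for every class of VC dimension $d$ and every $n$ there is a learner with $\mathrm{Reg}_n(A^*)\le C_{d,\Lambda}\,n^{-1/(2d+1)}$ for all $A^*\in\mathcal A$. If $m<d$, then every learner for $\mathcal A_d$ has regret at least $1/2$ for some process and some $A^*$.*

*Proof.* For $m<d$, the argument of Theorem 3 gives expected error $1/2$ in every round, while $A_\theta$ has error zero.

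For $m\ge d$, use only the first $d$ episodes of each batch. Put $\epsilon=n^{-1/(2d+1)}$, take $\tau$ from Lemma 2(i), and set $\rho(A,B)=\Lambda T_0(A\ne B)$. By (F2), the class is covered by at most

$$M=\lceil e(d+1)(2e\Lambda/(\tau\epsilon))^d\rceil\le C_{d,\Lambda}\,\epsilon^{-d}$$

$\rho$-balls of radius $\tau\epsilon$. The learner knows $M$ but not the balls.

We build experts in the manner of [21]. An expert specifies at most $M$ rounds and a sign pattern for the $d$ inputs of each. In round $i$ it plays a member of $\mathcal A$, selected by a fixed rule, that has the specified patterns in the specified rounds before $i$. If there is no such member, it plays a default one. There are at most $(n2^d+1)^M$ experts. Exponential weights on the empirical batch errors has average regret at most $\sqrt{M\log(n2^d+1)/(2n)}$ against every expert, on every data sequence [22].

Fix $A^*$ and define one expert along the run. Let $A_i$ be its current choice, and let $\mathcal B_i$ be the first ball of the cover that contains $A_i$, with center $B_i$. If batch $i$ separates $\mathcal B_i$ from $\{A^*\}$, specify round $i$ with the pattern of $A^*$. All later choices then lie outside $\mathcal B_i$. So at most $M$ rounds are specified, and this is one of our experts.

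If $T_i(A_i\ne A^*)>2\epsilon$, then $T_i(B_i\ne A^*)\ge\epsilon$ by (D). Lemma 3, with $\lambda$ the input marginal of $T_i$, shows that round $i$ is then specified with conditional probability at least $p=\epsilon^d/(4(d+1))$. The expected number of rounds with $T_i(A_i\ne A^*)>2\epsilon$ is therefore at most $M/p$.

Both $A_i$ and $\mathcal Q_i$ are determined before batch $i$, so their empirical and true errors have the same expectations. Altogether,

$$\mathrm{Reg}_n(A^*)\le2\epsilon+\frac M{pn}+\sqrt{\frac{M\log(n2^d+1)}{2n}}\le C_{d,\Lambda}\,\epsilon.\qquad\square$$

We do not claim that this regret exponent is optimal.

## 6 Conclusion

We have determined how long an environment must persist for a class of binary transfer algorithms to be learnable. When constant quality extends to majority votes of bounded size, or is accompanied by dominated disagreement, $d$ episodes per environment suffice for every class of VC dimension $d\ge2$. With $d-1$ episodes, some class cannot be learned at all. Above the threshold, a two-stage rule attains the worst-case minimax rate up to logarithmic factors and certifies all hyper-posteriors at once, although empirical risk minimization can be inconsistent.

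One case remains unresolved. The lower bounds apply under (Q) alone, but under (Q) alone our proof only bounds the first-stage error by order $d\log(em/\delta)/m$, which does not decrease with $n$. We do not know whether (Q) by itself, with a persistence depending only on $d$, makes every VC class learnable.

## References

[1] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[2] A. Pentina and C. H. Lampert. Lifelong learning with non-i.i.d. tasks. *NIPS*, 2015.

[3] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.

[4] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

[5] A. P. Dawid and A. Tewari. On learnability under general stochastic processes. arXiv:2005.07605.

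[6] J. Whitehouse, B. Chugg, D. Martinez-Taboada, and A. Ramdas. Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271.

[7] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[8] M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293.

[9] M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

[10] C. Aberlé, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238.

[11] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[12] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

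[13] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

[14] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[15] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[18] L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.

[19] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

[20] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[21] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

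[22] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
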